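\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{pro}[theo]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbf M}

\begin{document}

\begin{center}
{\bf\Large The large-sample limit of Markov clustering}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent The Markov clustering algorithm (MCL) partitions a graph by alternately squaring a transition matrix and raising its entries to a power $r$. We determine what it estimates when it is run on the Gaussian similarity graph of a sample from a smooth density $f$. Suppose that the bandwidth decreases as a small power of the sample size and that $r>\sqrt2$, which includes the default value $r=2$. Then the clusters converge almost surely to the basins of attraction of the local minima of $\Delta f/f$. In particular, MCL is not consistent for the modes of $f$, and it may split a log-concave density. We also prove that, once the edges are weighted by a positive power of the degrees, MCL recovers the basins of the modes for every $r>1$.
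\end{abstract}

\section{Introduction}

A clustering method applied to a random sample is an estimator, although its target is often left implicit. Two questions therefore arise for any such method; see \citet{vlbb}. Do its partitions converge as the sample grows, and what does the limit represent for the underlying distribution? Answers are available for $k$-means \citep{pollard}, single linkage \citep{hartigan81}, spectral clustering \citep{vlbb,gts} and mean shift \citep{amp}.

The \emph{Markov clustering} algorithm (MCL) of \citet{vd00} is a standard method for weighted graphs. It is widely used to detect protein families \citep{enright} and communities in networks \citep{fortunato}, and it is also applied to similarity graphs of multivariate data \citep{duran}. Starting from the transition matrix of the random walk on the graph, it repeats two operations. Expansion squares the matrix. Inflation raises the entries to a power $r>1$ and renormalizes. The clusters are read from the limit matrix.

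The mathematical theory of MCL is mostly due to \citet{vd00,vd08}, who describes the idempotent limits, the local convergence towards them, and the spectral structure of the iterates. These results do not say which partition is reached from a given sample. As far as we know, both questions above have remained open for MCL. The methods developed for spectral clustering do not apply directly: the iteration is nonlinear, it is run indefinitely, and each inflation amplifies the errors made before.

The natural guess is that MCL estimates the basins of attraction of the modes of the density $f$, which are the clusters of modal clustering \citep{chacon}. Indeed, the random walk on a similarity graph drifts along $\nabla\log f$, and hill climbing on such a graph does recover these basins \citep{acq}.

We show that this guess is wrong, and we identify the limit (Theorem~\ref{th:main} and Corollary~\ref{cor:main}). The clusters of MCL converge to the basins of the gradient descent on $\Delta f/f$, whatever the value of $r>\sqrt2$. This function has appeared in clustering before. Computed from a kernel density estimate, it is the potential that \citet{horn} minimize in their \emph{quantum clustering} method. It is also the potential of the Schr\"odinger operator conjugate to the limit of the graph Laplacian \citep{cl,nadler}. We know of no earlier link between it and MCL. The same proof shows that a reweighting of the edges makes MCL consistent for modal clustering.

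Section~\ref{sec:algo} sets out the assumptions and the algorithm. The results are stated in Section~\ref{sec:main} and applied to a Gaussian mixture in Section~\ref{sec:ex}. They are proved in Sections~\ref{sec:proof} and~\ref{sec:cor}. Appendix~A deals with the geometry of basins, and Appendix~B with the last stage of the iteration.

\section{Markov clustering algorithm}\label{sec:algo}

\subsection{Mathematical setting and assumptions}

The observations $X_1,X_2,\dots$ are independent, with density $f$ on $\R^d$. We write $B(x,R)$ for a closed Euclidean ball, $g_\Sigma$ for the centered Gaussian density with covariance $\Sigma$, and $g_s$ for $g_{sI}$.

\begin{quote}
\textbf{Assumption 1.} The density $f$ is positive and of class $\mathcal C^\infty$ on an open set $\mathcal O\subset\R^d$.
\end{quote}
Nothing is required outside $\mathcal O$. The algorithm depends on a bandwidth $h=h_n$, an inflation parameter $r$, and a weighting exponent $\beta\in\R$. Standard MCL is the case $\beta=0$. Define the \emph{potential} $U$ on $\mathcal O$ and the integer $q$ by
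\begin{equation}\label{eq:U}
(U,q)=\begin{cases}(-\Delta f/f,\ 2)&\text{if }\beta=0,\\ (\beta\log f,\ 1)&\text{if }\beta\ne0,\end{cases}
\end{equation}
and set
\[
\rho=\log_2r,\qquad \sigma=1-q+q\rho,\qquad 1/\gamma_0=d\max(1,\sigma)+4q(2+\rho).
\]
\begin{quote}
\textbf{Assumption 2.} \textit{(i)} $\sigma>0$, that is, $r>\sqrt2$ if $\beta=0$ and $r>1$ otherwise; \textit{(ii)} $n^{-\gamma}\le h\le n^{-\gamma'}$ for some constants $0<\gamma'\le\gamma<\gamma_0$.
\end{quote}
For $r=2$, we have $\gamma_0=1/(d+24)$ if $\beta=0$, and $\gamma_0=1/(d+12)$ otherwise.

A \emph{peak} is a critical point $m\in\mathcal O$ of $U$ with a negative definite Hessian. Its \emph{basin} $\mathcal B(m)$ is the open set of points from which the solution of $\dot x=\nabla U(x)$ stays in $\mathcal O$ and converges to $m$.

\subsection{Algorithm}

For $i,j\le n$, let
\[
\mathbf K(i,j)=\exp\Big(-\frac{|X_i-X_j|^2}{2h^2}\Big),\qquad \deg(i)=\sum_{j=1}^n\mathbf K(i,j).
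\]
The edge $\{i,j\}$ has weight $\deg(i)^\beta\,\mathbf K(i,j)\deg(j)^\beta$, and $\M_0$ is the transition matrix of the random walk with these weights. For a probability vector $\pi$, let $(\Gamma\pi)_j=\pi_j^r/\sum_k\pi_k^r$. The MCL process is
\[
\M_{t+1}=\Gamma(\M_t^2),\qquad t\ge0,
\]
where $\Gamma$ acts on each row. (Van Dongen uses the transposed matrices.) We do not assume that the process converges. Given any limit point $\M_\infty$ of $(\M_t)_t$, the support of its $i$th row is the set of \emph{attractors} of $i$. Two observations are \emph{grouped together} if they share an attractor.

\subsection{Integral kernels associated with the iterates}\label{sub:kernels}

We shall compare the random matrices with deterministic transition kernels, as \citet{vlbb} do for spectral clustering. As in \citet{pp}, the comparison is made on a compact region where $f$ is bounded below, and a cluster is a set that the chain cannot leave. Because of inflation, we need to control the relative error of each entry.

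The constants $c,C>0$, and those implied by $O(\cdot)$, do not depend on $n$, on $t$, or on the points under consideration. All statements are for $n$ large. A quantity is \emph{negligible} if it is at most $\exp(-h^{-c})$. By Assumption~2, it remains so after multiplication by $n^{C\log n}$. For $a,b\ge0$, write
\[
a\approx_{\eta,\theta}b\quad\text{if}\quad a\le e^\eta b+\theta\ \text{ and }\ b\le e^\eta a+\theta,
\]
and write $a\approx_\eta b$ if this holds with a negligible $\theta$. Since $a^r-(a-\theta)_+^r\le ra^{r-1}\theta$,
\begin{equation}\label{eq:power}
a\approx_{\eta,\theta}b\ \text{ and }\ a,b\le R\quad\Longrightarrow\quad a^r\approx_{r\eta,\,rR^{r-1}\theta}b^r.
\end{equation}

Consider nonrandom compact sets $W_0\supset\dots\supset W_T$, a number $\Lambda\ge1$, and nonrandom kernels $p_t:W_t\times\R^d\to[0,\Lambda]$ with $\int p_t(x,y)f(y)\,dy=1$. All of them may depend on $n$. Set
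\[
\bar p_t(x,y)=\int_{W_t}p_t(x,z)p_t(z,y)f(z)\,dz.
\]
We call $(p_t)$ an \emph{approximate orbit} with errors $(\eta_t)$ if, for $t<T$, $x\in W_{t+1}$, $z\in W_t$ and $y\in\R^d$,
\begin{itemize}
\item[(O1)] $p_t(x,\cdot)$ vanishes outside $W_t$;
\item[(O2)] $p_t(x,z)p_t(z,y)\le\Lambda\bar p_t(x,y)+\theta$, with $\theta$ negligible;
\item[(O3)] $\bar p_t(x,y)^r\approx_{\eta_t}c_t(x)\,p_{t+1}(x,y)$ for some number $c_t(x)>0$.
\end{itemize}
By (O1), $\int\bar p_t(x,y)f(y)\,dy=1$. If the errors tend to zero, integrating (O3) against $f$ and using Jensen's inequality gives
\begin{equation}\label{eq:ct}
1/2\le c_t(x)\le2\Lambda^r.
\end{equation}

\section{Main results}\label{sec:main}

Our main result describes the limit of the rows of $\M_t$ as $t\to\infty$, for a large but fixed sample.

\begin{theo}[Limit of Markov clustering]\label{th:main}
Under Assumptions 1 and 2, let $m$ be a peak of $U$ and let $\mathcal C$ be a compact subset of $\mathcal B(m)$. There is $c>0$ such that the following holds almost surely for all large $n$. There is a nonempty set $\mathcal A_n\subset\{j\le n:|X_j-m|\le h^c\}$ such that
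\[
\lim_{t\to\infty}\M_t(i,j)=\frac{\mathbf 1\{j\in\mathcal A_n\}}{\#\mathcal A_n}
\]
for every $j$ and every $i$ with $X_i\in\mathcal C\cup B(m,h^c)$.
\end{theo}

The proof occupies Section~\ref{sec:proof}; here is an informal account of it. At first, a row of $\M_t$ is close to a Gaussian with variance $s_t=h^2(2/r)^t$. During an expansion, the weight $f(z)$ of an intermediate point is divided by its degree. The density thus cancels to leading order, and for $\beta=0$ what remains is
\[
f/(g_{s_t}*f)\simeq\exp\big(-s_t\Delta f/(2f)\big).
\]
By step $t$, the factor created at step $j$ has been raised to the power $r^{t-j}$. The accumulated exponent is proportional to $r^th^2\sum_{j<t}(2/r^2)^j$, and this series converges exactly when $r>\sqrt2$. The rows then move by a multiple of $2^th^4\nabla U$. This becomes macroscopic after about $4\log_2(1/h)$ steps, while the variance $h^{2\sigma}$ is still small. From then on, the process runs the gradient flow of $U$ and doubles the elapsed time at each step.

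The convergence of the whole partition follows. Let $R_n$ be the proportion of pairs of observations which are grouped together without lying in a common basin, or which lie in a common basin without being grouped together.

\begin{cor}\label{cor:main}
Under Assumptions 1 and 2, suppose that $X_1$ belongs almost surely to the basin of some peak of $U$. Then $R_n\to0$ almost surely, for any choice of the limit points $\M_\infty$.
\end{cor}

By the stable manifold theorem, the extra hypothesis holds if $\mathcal O=\R^d$ and $U$ is a Morse function tending to $-\infty$ at infinity.

For $\beta=0$, the corollary says that MCL is strongly consistent for the population version of quantum clustering. Although $r$ is used in practice to tune the granularity of the partition, the limit does not depend on it. For $\beta>0$, the peaks are the nondegenerate modes of $f$, so that MCL is strongly consistent for modal clustering. For $\beta<0$, which is the sign used in the normalization of \citet{cl}, the peaks are local \emph{minima} of $f$, and MCL places attractors there.

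Some cases are not covered. We prove nothing for standard MCL with $1<r\le\sqrt2$, where the account above suggests that the rows spread out before they drift. The exponent $\gamma_0$ comes from a worst-case bound on the growth of errors, and we do not claim that it is sharp. Finally, the results concern the Gaussian kernel and the exact process, without the pruning of small entries used in implementations.

\section{Example}\label{sec:ex}

Let $f$ be the balanced mixture of $\mathcal N(\mu e_1,I)$ and $\mathcal N(-\mu e_1,I)$, where $\mu>0$ and $e_1$ is the first basis vector. Then $f(x)$ is proportional to $e^{-|x|^2/2}\cosh(\mu x_1)$. For $\beta=0$, writing $u=\mu x_1$, we find $U(x)=d-\mu^2-|x|^2+2u\tanh u$ and
\[
\partial_1U(x)=-2x_1\Big[1-\mu^2\Big(\frac{\tanh u}{u}+\frac1{\cosh^2u}\Big)\Big].
\]
The bracket has a positive derivative for $u>0$, and it increases from $1-2\mu^2$ to $1$. Hence $U$ has a single peak if $\mu<1/\sqrt2$. If $\mu>1/\sqrt2$, it has two peaks, with basins $\{x_1>0\}$ and $\{x_1<0\}$, and standard MCL converges to the Bayes partition of the mixture.

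On the other hand, $\log f$ is strongly concave when $\mu<1$. So for $1/\sqrt2<\mu<1$, standard MCL finds two clusters of mass one half, although $f$ has one mode and convex upper level sets. On the same data, any $\beta>0$ puts all but $o(n)$ observations in one cluster.

\section{Proof of the convergence of $\M_t$ (Theorem~\ref{th:main})}\label{sec:proof}

We construct an approximate orbit in two stages, until the rows in the basin have nearly merged. Lemma~\ref{lem:end} then handles all the remaining iterations.

\subsection{Preliminaries}

The first lemma shows that the matrices follow any sufficiently accurate approximate orbit.

\begin{lem}\label{lem:shadow}
Consider an approximate orbit with $T=O(\log n)$. Set $\zeta=(\Lambda\log n/n)^{1/2}$, and suppose that
\[
E:=(4r)^T\zeta+\sum_{t<T}(4r)^{T-t}\eta_t\to0.
\]
Suppose that, with probability $1-O(n^{-2})$, $n\M_0(i,j)\approx_{C\zeta}p_0(X_i,X_j)$ for all $i,j$ with $X_i\in W_0$. Then, with probability $1-O(n^{-2})$, $n\M_T(i,j)\approx_{CE}p_T(X_i,X_j)$ for all $i,j$ with $X_i\in W_T$.
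\end{lem}

\begin{proof}
Note that $\Lambda\le n$. Condition on $X_i\in W_{t+1}$ and on $X_j$, and write $\bar p=\bar p_t(X_i,X_j)$. By (O2), the variables
\[
Y_k=p_t(X_i,X_k)p_t(X_k,X_j)\mathbf 1\{X_k\in W_t\}
\]
lie in $[0,\Lambda(\bar p+\theta)]$. For $k\ne i,j$, they are independent, with mean $\bar p$ and variance at most $\Lambda(\bar p+\theta)^2$. Apply Bernstein's inequality to them, and likewise to the variables $p_t(X_i,X_k)$. By a union bound, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:bern}
\Big|\frac1n\sum_kY_k-\bar p\Big|\le C\zeta(\bar p+\theta),\qquad
\Big|\frac1n\sum_kp_t(X_i,X_k)-1\Big|\le C\zeta.
\end{equation}
The first bound holds for all $t<T$, $X_i\in W_{t+1}$ and $j$, and the second for all $t\le T$ and $X_i\in W_t$.

Suppose that $n\M_t(i,j)\approx_{e_t,\theta_t}p_t(X_i,X_j)$ whenever $X_i\in W_t$. Here $e_t\le1$, and $\theta_t\le\zeta$ is at least as large as the additive errors in (O2) and (O3). Fix $X_i\in W_{t+1}$ and set
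\[
S_j=n\M_t^2(i,j)=\frac1n\sum_kn\M_t(i,k)\cdot n\M_t(k,j)\le n.
\]
By (O1), the indices $k$ with $X_k\notin W_t$ contribute at most $n\theta_t$. Hence \eqref{eq:bern} gives $S_j\approx_{2e_t+C\zeta,\,Cn\theta_t}\bar p_t(X_i,X_j)$. By \eqref{eq:power} and (O3),
\[
S_j^r\approx_{e',\,Cn^r\theta_t}c_t(X_i)\,p_{t+1}(X_i,X_j),\qquad e'=2re_t+\eta_t+C\zeta.
\]
Average over $j$ and use \eqref{eq:bern} and \eqref{eq:ct}. Provided that $n^r\theta_t\le\zeta$, the logarithms of $n^{-1}\sum_jS_j^r$ and of $c_t(X_i)$ differ by at most $e'+C\zeta$. Dividing, we obtain the hypothesis at step $t+1$, with
\[
e_{t+1}=4re_t+2\eta_t+C\zeta,\qquad\theta_{t+1}=Cn^r\theta_t.
\]
These recursions give $e_t\le CE$ and a negligible $\theta_t$ for all $t\le T$. So the side conditions on $e_t$ and $\theta_t$ hold throughout.
\end{proof}

We now fix a small $\kappa\in(0,\min(1,\sigma)/2)$, and then a large integer $J$. Constants may depend on both. In an exponent, however, $O(\kappa)$ denotes a quantity bounded by $\kappa$ times a constant depending only on $d$ and $r$. Set $\delta=h^{\kappa/2}$.

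The factor $(4r)^T$ will be a negative power of $h$, so we need expansions of arbitrary order. They come from the Cole--Hopf transformation. For a smooth function $F$, define
\[
P_0=F,\quad P_{j+1}=\frac{1}{2(j+1)}\Big(\Delta P_j+\sum_{i=0}^j\nabla P_i\cdot\nabla P_{j-i}\Big),\quad\mathcal P_sF=\sum_{j=0}^Js^jP_j.
\]
Each monomial of $P_j$ is a product of between $1$ and $j+1$ derivatives of $F$, of order at most $2j$.

\begin{lem}\label{lem:laplace}
Let $s\le h^{2\kappa}$ and $A\ge1$ satisfy $sA=O(h^\kappa)$. Suppose that $F$ and its derivatives up to order $2J+2$ are bounded by $A$ on $B(u,1/4)$. Let $S$ be a Borel set with $B(u,\delta/2)\subset S\subset B(u,\delta)$, and let $Z=\int_Sg_s(z-u)e^{F(z)}dz$. Then:\\
1. $\log Z=\mathcal P_sF(u)+O(Ah^{J\kappa})$;\\
2. on $S$, the function $Z^{-1}g_s(z-u)e^{F(z)}$ is at most $Cs^{-d/2}$, and it is negligible where $|z-u|\ge\delta/2$.
\end{lem}

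\begin{proof}
Multiplying $F$ by a cutoff equal to $1$ on $B(u,1/8)$, we may assume that it has compact support, with $CA$ in place of $A$. Consider the probability density on $\R^d$ proportional to $g_s(z-u)e^{F(z)}$. The Hessian of its logarithm lies between $-2I/s$ and $-I/(2s)$, and its mode $z_*$ satisfies $|z_*-u|\le CsA=o(\delta)$. It is therefore at most $Cs^{-d/2}\exp(-|z-z_*|^2/(4s))$. Since $\delta^2/s\ge h^{-\kappa}$, its values and its mass on $\{|z-u|\ge\delta/2\}$ are negligible. This proves statement~2, and it allows us to replace $Z$ by $(g_s*e^F)(u)$ in statement~1.

For $0\le\nu\le s$, let $\phi_\nu=\mathcal P_\nu F$. By the definition of the $P_j$, the powers of $\nu$ below $J$ cancel in
\[
\varrho_\nu=\partial_\nu\phi_\nu-\tfrac12\big(\Delta\phi_\nu+|\nabla\phi_\nu|^2\big),
\]
so that $|\varrho_\nu|\le Cs^JA^{J+2}$. The derivative of $\nu\mapsto(g_{s-\nu}*e^{\phi_\nu})(u)$ is $(g_{s-\nu}*(\varrho_\nu e^{\phi_\nu}))(u)$. Hence the logarithm of this function changes by at most $CA(sA)^{J+1}$ between $\nu=0$ and $\nu=s$, which proves statement~1.
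\end{proof}

Let $\mathcal E$ be the space of smooth symmetric functions $\Phi(x,y)$ on the strip $\{|x-y|\le1\}$ which are bounded together with all their derivatives. Write $\|\cdot\|_k$ for the $\mathcal C^k$ norm. From now on, $u=(x+y)/2$. The linear part of an expansion will be the operator on $\mathcal E$ given by
\[
L\Phi(x,y)=\Phi(x,u)+\Phi(u,y)-\Phi(u,u).
\]
It preserves the values on the diagonal, and its powers are bounded at the cost of two derivatives.

\begin{lem}\label{lem:L}
For each $k$, there is $C_k$ such that $\|L^t\Phi\|_k\le C_k\|\Phi\|_{k+2}$ for all $t\ge0$ and $\Phi\in\mathcal E$.
\end{lem}

\begin{proof}
The function $(\Phi(x,x)+\Phi(y,y))/2$ is fixed by $L$. Subtracting it, we may assume that $\Phi$ vanishes on the diagonal. In the coordinates $u$ and $w=y-x$, the function $\Phi$ is even in $w$. Taylor's formula then gives $\Phi=w^\top Q(u,w)w$ with $\|Q\|_k\le C\|\Phi\|_{k+2}$. By induction, $L^t\Phi(x,y)$ is the sum of the values of $\Phi$ on the $N=2^t$ equal pieces of the segment $[x,y]$. Thus
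\[
L^t\Phi(x,y)=N^{-2}\sum_{i=1}^Nw^\top Q(u+\nu_iw,w/N)\,w
\]
for some constants $\nu_i\in[-1/2,1/2]$. Each summand has $\mathcal C^k$ norm at most $C\|Q\|_k$ on the strip.
\end{proof}

\subsection{Emergence of the potential}\label{sub:one}

Let $W\subset\operatorname{int}\mathcal K$ be the compact sets given by Lemma~\ref{lem:geo}. Choose a smooth, compactly supported function $\ell$ equal to $\log f$ near $\mathcal K$. We redefine $U$ on $\R^d$ by \eqref{eq:U} with $e^\ell$ in place of $f$, which leaves it unchanged near $\mathcal K$. Set
\[
s_t=h^2(2/r)^t,\qquad a_t=r^th^{2q-2},\qquad\tau_t=a_ts_t=2^th^{2q},
\]
and let $T_1=\lceil(2q-\kappa)\log_2(1/h)\rceil$. At the real value $t=2q\log_2(1/h)$, we have $s_t=1/a_t=h^{2\sigma}$. By monotonicity, for $t\le T_1$,
\begin{equation}\label{eq:scales}
h^{2\max(1,\sigma)}\le s_t\le h^{2\kappa},\qquad a_t\le h^{-2\sigma},\qquad\tau_t\le2h^\kappa.
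\end{equation}

We look for kernels proportional to $g_{s_t}(y-x)e^{a_t\Phi_t(x,y)}$, starting from
\[
\Phi_0(x,y)=\beta\big(\ell_h(x)+\ell_h(y)\big),\qquad\ell_h=\log(g_{h^2}*e^\ell).
\]
Note that $\|\ell_h-\ell\|_k=O(h^2)$ for each $k$. One step of the algorithm is represented by the map $\mathcal R_t:\mathcal E\to\mathcal E$ defined by
\begin{align*}
G_t\Phi(z)&=\mathcal P_{s_t}\big[a_t\Phi(z,\cdot)+\ell\big](z)-\ell(z),\\
\mathcal R_t\Phi(x,y)&=a_t^{-1}\,\mathcal P_{s_t/2}\big[a_t\Phi(x,\cdot)+a_t\Phi(\cdot,y)-G_t\Phi\big](u).
\end{align*}
Let $\lambda=r^2/(4(r^2-2))$ if $\beta=0$, and $\lambda=1$ otherwise.

\begin{lem}\label{lem:picard}
There are $\Phi_1,\dots,\Phi_{T_1}\in\mathcal E$ such that, for each fixed $k$:\\
1. $\|\Phi_t\|_k=O(1)$ and $\|G_t\Phi_t\|_k=O(a_t)$ for $t\le T_1$;\\
2. $\|\Phi_{t+1}-\mathcal R_t\Phi_t\|_0=O(h^{J\kappa/2})$ for $t<T_1$;\\
3. $x\mapsto\Phi_{T_1}(x,x)-2\lambda U(x)$ has $\mathcal C^k$ norm $O(h^{\kappa/2})$.
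\end{lem}

\begin{proof}
Expand $a_t^{-1}G_t\Phi$. The term $j=0$ is $\Phi(z,z)$. For $j\ge1$, a monomial of degree $i$ in $\Phi$ carries the factor $s_t^ja_t^{i-1}$. If $1\le i\le j+1$, this factor equals $s_t^{j-i+1}\tau_t^{i-1}=O(h^\kappa)$. If $i=0$ and $\beta\ne0$, it is $O(h^\kappa)$ because $a_t\ge1$. If $i=0$ and $\beta=0$, it equals $(2/r^2)^ts_t^{j-1}$, which is $O(h^\kappa)$ unless $j=1$. The monomials left over add up to
\[
\tfrac12(2/r^2)^t\big(\Delta\ell+|\nabla\ell|^2\big)=-\tfrac12(2/r^2)^tU.
\]
Accordingly, set $b_t=\frac12(2/r^2)^t$ if $\beta=0$, and $b_t=0$ otherwise.

The same count shows that $a_t^{-1}\mathcal P_{s_t/2}[a_t\Psi]-\Psi$ is a polynomial in the derivatives of $\Psi$ with coefficients $O(h^\kappa)$. With $\bar U(x,y)=U(u)$, it follows that
\[
\mathcal R_t\Phi=L\Phi+b_t\bar U+h^\kappa\mathcal V_t(\Phi).
\]
Here $\mathcal V_t(\Phi)\in\mathcal E$ is a polynomial, of bounded degree and with bounded coefficients, in the derivatives of $\Phi$ at $(x,u)$, $(u,y)$, $(u,u)$ and of $\ell$ at $u$. These derivatives have order at most some $k_0=k_0(J)$. So, on bounded sets for $\|\cdot\|_{k+k_0}$,
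\begin{equation}\label{eq:V}
\|\mathcal V_t(\Phi)\|_k\le C,\qquad\|\mathcal V_t(\Phi)-\mathcal V_t(\Phi')\|_k\le C\|\Phi-\Phi'\|_{k+k_0}.
\end{equation}

Iterating $\mathcal R_t$ would lose an unbounded number of derivatives. We perform instead $J$ Picard iterations on the whole trajectory. Define sequences $(\Phi^{(i)}_t)_{t\le T_1}$, all starting at $\Phi_0$, by
\[
\Phi^{(0)}_{t+1}=L\Phi^{(0)}_t+b_t\bar U,\qquad
\Phi^{(i)}_{t+1}=L\Phi^{(i)}_t+b_t\bar U+h^\kappa\mathcal V_t(\Phi^{(i-1)}_t).
\]
Assumption~2(i) gives $\sum_tb_t<\infty$, so $\|\Phi_t^{(0)}\|_k=O(1)$ for each $k$ by Lemma~\ref{lem:L}. For $i\ge1$,
\[
\Phi^{(i)}_t=\Phi^{(0)}_t+h^\kappa\sum_{j<t}L^{t-1-j}\,\mathcal V_j(\Phi^{(i-1)}_j).
\]
Since $h^\kappa T_1\le h^{\kappa/2}$, Lemma~\ref{lem:L} and \eqref{eq:V} give, by induction on $i$,
\[
\max_{t\le T_1}\|\Phi^{(i)}_t-\Phi^{(i-1)}_t\|_k=O(h^{i\kappa/2})\quad\text{for every }k.
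\]
Take $\Phi_t=\Phi_t^{(J)}$. Statement~1 follows from these bounds and the expansion of $G_t$. Statement~2 follows from \eqref{eq:V}, because the difference there equals $h^\kappa(\mathcal V_t(\Phi_t^{(J-1)})-\mathcal V_t(\Phi_t^{(J)}))$. Finally,
\[
\Phi^{(0)}_{T_1}(x,x)=2\beta\ell_h(x)+U(x)\sum_{t<T_1}b_t.
\]
If $\beta\ne0$, this is $2U+O(h^2)$. If $\beta=0$, then $\sum_{t\ge0}b_t=2\lambda$, and the tail of the series is $O(s_{T_1}^2/\tau_{T_1})=O(h^{3\kappa})$. This proves statement~3.
\end{proof}

For $t\le T_1$, let $W_t=\{x:\operatorname{dist}(x,W)\le(T_1-t)\delta\}$. Since $T_1\delta\to0$, the $\delta$-neighborhood of $W_0$ stays at a distance at least $c$ from the complement of $\mathcal K$. For $x\in W_t$, define
\[
\tilde p_t(x,y)=Z_t(x)^{-1}g_{s_t}(y-x)\,e^{a_t\Phi_t(x,y)}\,\mathbf 1\{|y-x|\le\delta\},
\]
where $Z_t(x)$ makes the integral against $f$ equal to one. Set $\eta=h^{J\kappa/2-2\sigma}$, and take $J$ large enough that $\eta\to0$.

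\begin{pro}\label{pro:one}
The kernels $(\tilde p_t)_{t\le T_1}$ form an approximate orbit with errors $O(\eta)$, for any $\Lambda\ge Ch^{-d\max(1,\sigma)}$.
\end{pro}

\begin{proof}
Property (O1) holds by the choice of the sets $W_t$. By \eqref{eq:scales} and Lemma~\ref{lem:picard}, we may apply Lemma~\ref{lem:laplace} with $A=C(1+a_t)$ and $F=a_t\Phi_t(z,\cdot)+\ell$, centered at $z\in W_t$. This gives
\begin{equation}\label{eq:Z}
Z_t(z)=f(z)\exp\big(G_t\Phi_t(z)+O(\eta)\big).
\end{equation}
It also shows that $\tilde p_t(z,y)\le Cs_t^{-d/2}\le\Lambda$, and that $\tilde p_t(z,y)$ is negligible if $|y-z|\ge\delta/2$.

Fix $x\in W_{t+1}$. If $|x-y|>\delta$, every $z$ is at distance more than $\delta/2$ from $x$ or from $y$. So $\tilde p_t(x,z)\tilde p_t(z,y)$ is negligible, while $\tilde p_{t+1}(x,y)=0$. This gives (O2) and (O3) for such $y$.

If $|x-y|\le\delta$, the product vanishes unless $z\in S=B(x,\delta)\cap B(y,\delta)$, and $B(u,\delta/2)\subset S\subset B(u,\delta)$. We use \eqref{eq:Z} and the identity
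\[
g_s(z-x)g_s(y-z)=g_{2s}(y-x)g_{s/2}(z-u).
\]
For $z\in S$, they give
\[
\tilde p_t(x,z)\tilde p_t(z,y)f(z)=\frac{g_{2s_t}(y-x)}{Z_t(x)}\,g_{s_t/2}(z-u)\,e^{F(z)+O(\eta)},
\]
where now $F=a_t\Phi_t(x,\cdot)+a_t\Phi_t(\cdot,y)-G_t\Phi_t$. Statement~2 of Lemma~\ref{lem:laplace} yields (O2). Statement~1, together with Lemma~\ref{lem:picard}, shows that the integral over $z$ equals
\[
Z_t(x)^{-1}g_{2s_t}(y-x)\exp\big(a_t\Phi_{t+1}(x,y)+O(\eta)\big).
\]
Since $g_{2s_t}^r$ is proportional to $g_{s_{t+1}}$ and $ra_t=a_{t+1}$, this proves (O3).
\end{proof}

\subsection{Transport along the gradient flow}\label{sub:two}

Write $\Phi,s,\tau$ for $\Phi_{T_1},s_{T_1},\tau_{T_1}$. Then $h^\kappa\le\tau\le2h^\kappa$ and $s=h^{2\sigma+O(\kappa)}$. On $B(x,\delta)$, the kernel $\tilde p_{T_1}(x,\cdot)$ is proportional to
\begin{equation}\label{eq:phase}
\exp\Big(-\frac1s\Big[\frac{|y-x|^2}2-\tau\Phi(x,y)\Big]\Big).
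\end{equation}
The bracket is strongly convex in $y$. Its minimizer $\psi(x)$ is the fixed point of the contraction $y\mapsto x+\tau\nabla_y\Phi(x,y)$ of $B(x,1)$. Implicit differentiation gives $\|\psi-\mathrm{id}\|_2=O(\tau)$. By symmetry, $\nabla_y\Phi(x,x)$ is half the gradient of $x\mapsto\Phi(x,x)$. Lemma~\ref{lem:picard} therefore shows that
\[
\psi=\mathrm{id}+\tau\xi,\qquad\|\xi-\lambda\nabla U\|_2=O(h^{\kappa/2}).
\]
So Lemma~\ref{lem:geo} applies to the iterates $\psi^N$, and $\psi$ has a fixed point $m_h=m+O(h^{\kappa/2})$.

Let $\Sigma_1(x)=\big(I-\tau\nabla^2_y\Phi(x,\psi(x))\big)^{-1}$ and
\[
\Sigma_N(x)=\sum_{i=1}^ND\psi^{N-i}(\psi^ix)\,\Sigma_1(\psi^{i-1}x)\,D\psi^{N-i}(\psi^ix)^\top.
\]
The last summand is at least $I/2$. By Lemma~\ref{lem:geo}, each summand and its differential are bounded on $W$. Hence, on $W$,
\begin{equation}\label{eq:Sigma}
I/2\preceq\Sigma_N\preceq CNI,\qquad\|D\Sigma_N\|\le CN.
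\end{equation}
Moreover, the chain rule gives
\begin{equation}\label{eq:double}
\Sigma_{2N}(x)=H\Sigma_N(x)H^\top+\Sigma_N(\psi^Nx),\qquad H=D\psi^N(\psi^Nx).
\end{equation}

Set $T=T_1+\lceil2\kappa\log_2(1/h)\rceil$ and $\omega=h^{3\sigma/4}$. For $t<T_1$, let $p_t=\tilde p_t$. For $T_1\le t\le T$, let $W_t=W$, $N=2^{t-T_1}$, $v=sr^{T_1-t}$, and
\[
p_t(x,y)\ \propto\ g_{v\Sigma_N(x)}(y-\psi^Nx)\,\mathbf 1\{|y-\psi^Nx|\le\omega\},
\]
normalized so that its integral against $f$ is one.

\begin{pro}\label{pro:two}
If $\kappa$ is small enough, then:\\
1. $(p_t)_{t\le T}$ is an approximate orbit with $\Lambda=h^{-d\max(1,\sigma)+O(\kappa)}$, and with errors $O(\eta)$ for $t<T_1-1$ and $O(\eta+h^{\sigma/5})$ for $t\ge T_1-1$;\\
2. $p_T(x,y)\approx_{C\omega}p_T(\tilde x,y)$ for all $x,\tilde x\in W$ and $y\in\R^d$, and $p_T(x,y)=0$ if $|y-m|>h^{\kappa/3}$.
\end{pro}

\begin{proof}
1. For $T_1\le t\le T$, we have $N\le2h^{-2\kappa}$ and $v=h^{2\sigma+O(\kappa)}$. So, for small $\kappa$,
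\begin{equation}\label{eq:window}
\omega^2/(Nv)\ge h^{-\sigma/4},\qquad N\omega+N\omega^3/v\le h^{\sigma/5},\qquad\omega=o(\tau).
\end{equation}
By the first relation and \eqref{eq:Sigma}, the values and the mass of $g_{v\Sigma_N(x)}$ outside $B(0,\omega/2)$ are negligible. By the third relation and Lemma~\ref{lem:geo}, $B(\psi^Nx,\omega)\subset W$ for $x\in W$, which is (O1). On this ball,
\begin{equation}\label{eq:pt}
p_t(x,y)=e^{O(\omega)}f(\psi^Nx)^{-1}g_{v\Sigma_N(x)}(y-\psi^Nx)\le Cv^{-d/2}.
\end{equation}

Consider first the junction of the two stages. On $B(\psi(x),\omega)\subset B(x,\delta)$, Taylor's formula shows that \eqref{eq:phase} is proportional to $g_{s\Sigma_1(x)}(y-\psi(x))$, up to a factor $e^{O(\omega^3/s)}$. Elsewhere it is at most $e^{-\omega^2/(4s)}$ times its maximum. Hence $\tilde p_{T_1}\approx_{Ch^{\sigma/5}}p_{T_1}$. Together with Proposition~\ref{pro:one} and \eqref{eq:ct}, this gives (O1)--(O3) for all $t<T_1$.

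Now let $T_1\le t<T$ and $x\in W$. Set $x'=\psi^Nx$, $x''=\psi^Nx'$ and
\[
\Pi(z,y)=g_{v\Sigma_N(x)}(z-x')\;g_{v\Sigma_N(x')}\big(y-x''-H(z-x')\big).
\]
If $|z-x'|\le\omega$, then Lemma~\ref{lem:geo} and \eqref{eq:Sigma} give
\[
\psi^Nz=x''+H(z-x')+O(\omega^2),\qquad\Sigma_N(z)=\Sigma_N(x')+O(N\omega).
\]
Suppose also that $|y-\psi^Nz|\le\omega$. Dropping the two remainders changes the logarithm of $g_{v\Sigma_N(z)}(y-\psi^Nz)$ by $O(N\omega+N\omega^3/v)$. So, by \eqref{eq:window} and \eqref{eq:pt},
\begin{equation}\label{eq:Pi}
p_t(x,z)p_t(z,y)f(z)=e^{O(h^{\sigma/5})}f(x'')^{-1}\Pi(z,y).
\end{equation}

The other values of $z$ contribute nothing to $\bar p_t(x,y)$. On them, $\Pi(\cdot,y)$ and its integral are negligible. Indeed, either $|z-x'|>\omega$, or the argument of the second Gaussian factor has norm at least $\omega/2$. By \eqref{eq:double}, $\int\Pi(z,y)\,dz=g_{v\Sigma_{2N}(x)}(y-x'')$. Therefore
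\[
\bar p_t(x,y)\approx_{Ch^{\sigma/5}}f(x'')^{-1}g_{v\Sigma_{2N}(x)}(y-x'').
\]
The $r$th power of the right-hand side is $g_{(v/r)\Sigma_{2N}(x)}(y-x'')$ times a factor which is at most $h^{-C}$ and does not depend on $y$. Truncating it at distance $\omega$ from $x''$ changes it negligibly, so (O3) follows from \eqref{eq:power}. Finally, $\Pi(\cdot,y)$ is proportional to a Gaussian density whose inverse covariance is at most $CI/v$. Thus $\sup_z\Pi\le Cv^{-d/2}\int\Pi\,dz$, and \eqref{eq:Pi} yields (O2).

\smallskip
2. Let $N=2^{T-T_1-1}$, so that $N\tau\ge h^{-\kappa}/2$. By Lemma~\ref{lem:geo}, the quantities $|\psi^Nx-m_h|$, $|\psi^{2N}x-m_h|$ and $\|H\|$ are negligible for $x\in W$. By \eqref{eq:Sigma} and \eqref{eq:double}, so is $\|\Sigma_{2N}(x)-\Sigma_N(m_h)\|$. At $t=T$, the mean and the covariance in \eqref{eq:pt} thus depend negligibly on $x$. The Gaussian density is Lipschitz in these parameters with a constant at most $h^{-C}$, and the truncation is negligible. This proves the first claim. The second holds because $|m_h-m|+2\omega\le h^{\kappa/3}$.
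\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

We verify the hypotheses of Lemma~\ref{lem:shadow} for the orbit of Proposition~\ref{pro:two}. We have
\[
(4r)^T\le Ch^{-(2q+\kappa)(2+\rho)},\qquad(4r)^{T-T_1}\le Ch^{-2\kappa(2+\rho)}.
\]
Since $n\ge h^{-1/\gamma}$ and $\log n=O(\log(1/h))$, it follows that
\[
E\le h^{(1/\gamma-1/\gamma_0)/2+O(\kappa)}+h^{\sigma/5+O(\kappa)}+Ch^{J\kappa/2-2\sigma-(2q+\kappa)(2+\rho)}.
\]
Choose $\kappa$ so that the first two exponents are positive, and then $J$ so that the third is. Then $E\to0$.

It remains to check the initial condition. Within distance $\delta$ of $W_0$, the difference between $g_{h^2}*f$ and $e^{\ell_h}$ is negligible. By Bernstein's inequality, with probability $1-O(n^{-2})$, every $X_j$ in that region satisfies
\[
\deg(j)=n(2\pi h^2)^{d/2}e^{\ell_h(X_j)+O(\zeta)}.
\]
If $|X_j-X_i|>\delta$, then $\mathbf K(i,j)\deg(j)^\beta$ is negligible, since $1\le\deg(j)\le n$. Hence, for $X_i\in W_0$, there is a number $c_i\le n^C$ such that
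\[
c_i\,\mathbf K(i,j)\deg(j)^\beta\approx_{C\zeta}p_0(X_i,X_j)\quad\text{for all }j.
\]
By \eqref{eq:bern}, the average over $j$ of the left-hand side is $1+O(\zeta)$. Dividing by it gives $n\M_0(i,j)\approx_{C\zeta}p_0(X_i,X_j)$.

Lemma~\ref{lem:shadow} and the Borel--Cantelli lemma now show that, almost surely for large $n$, $n\M_T(i,j)\approx_{CE}p_T(X_i,X_j)$ whenever $X_i\in W$. Let
\[
\mathcal I=\{i\le n:X_i\in W\},\qquad\mathcal I_0=\{j\le n:|X_j-m|\le h^{\kappa/3}\}.
\]
Since $m$ is interior to $W$, almost surely for large $n$ the set $\mathcal I$ is nonempty and contains $\mathcal I_0$. By statement~2 of Proposition~\ref{pro:two}, Lemma~\ref{lem:end} applies. As $\mathcal C\subset W$, the theorem follows with $c=\kappa/3$.\qed

\section{Proof of Corollary~\ref{cor:main}}\label{sec:cor}

The basins are disjoint open sets, so there are countably many of them. Given $\varepsilon>0$, choose compact subsets $\mathcal C_1,\dots,\mathcal C_k$ of distinct basins, with total probability at least $1-\varepsilon$. Apply Theorem~\ref{th:main} to each of them. Almost surely for large $n$, the observations in a given $\mathcal C_l$ all have the same nonempty set of attractors. These $k$ sets are disjoint, because they lie in shrinking neighborhoods of distinct peaks. So no pair of observations in $\bigcup_l\mathcal C_l$ contributes to $R_n$. The strong law of large numbers gives $\limsup_nR_n\le2\varepsilon$, and we let $\varepsilon\to0$ along a sequence.\qed

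\appendix

\section{Geometry of basins}

The next lemma uses the classical construction of a Lyapunov function by integration along the flow; see \citet{massera}.

\begin{lem}\label{lem:geo}
Let $m$ be a peak, let $\mathcal C\subset\mathcal B(m)$ be compact, and let $\lambda>0$. There are compact sets $W$ and $\mathcal K\subset\mathcal O$, with $\mathcal C\subset W\subset\operatorname{int}\mathcal K$ and $m\in\operatorname{int}W$, and constants $c,C>0$, with the following property. Let $\psi=\mathrm{id}+\tau\xi$, where $\tau>0$ and $\epsilon=\|\xi-\lambda\nabla U\|_{\mathcal C^2(\mathcal K)}$ are small enough. Then $\psi$ has a fixed point $m_*$ with $|m_*-m|\le C\epsilon$, and for all $x\in W$ and $N\ge0$:\\
1. $B(\psi(x),c\tau)\subset W$;\\
2. $|\psi^Nx-m_*|+\|D\psi^N(x)\|\le Ce^{-cN\tau}$;\\
3. $\|D^2\psi^N(x)\|\le C$.
\end{lem}

\begin{proof}
Let $(\varphi_\nu)$ be the flow of $\nabla U$. Choose a ball $B_0=B(m,R)\subset\mathcal O$ on which $\nabla^2U\preceq-cI$. The flow maps $B_0$ into itself and contracts it exponentially. It carries every compact subset of $\mathcal B(m)$ into $B_0$ in bounded time. So $\mathcal C^+=\bigcup_{\nu\ge0}\varphi_\nu(\mathcal C\cup B_0)$ is compact. Let $\mathcal K\subset\mathcal B(m)$ be a compact neighborhood of $\mathcal C^+$, and let $\chi\ge0$ be a smooth function which vanishes on $\mathcal C^+$ and is positive on $\partial\mathcal K$. The function
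\[
V(x)=\int_0^\infty\big(|\varphi_\nu(x)-m|^2+\chi(\varphi_\nu(x))\big)\,d\nu
\]
is of class $\mathcal C^1$ on $\mathcal B(m)$, and $\nabla V\cdot\nabla U\le-|x-m|^2$. Multiplying $\chi$ by a large constant, we may assume that $\min_{\partial\mathcal K}V>\max_{\mathcal C^+}V$. Set $W=\{x\in\mathcal K:V(x)\le\max_{\mathcal C^+}V\}$. Then $\mathcal C^+\subset W\subset\operatorname{int}\mathcal K$.

Let $x\in W$ and $|y-\psi(x)|\le c_1\tau$. For small $\tau$, the segment $[x,y]$ lies in $\mathcal K$. If $|x-m|\le R/2$, then $y\in B_0\subset W$. Otherwise, by the uniform continuity of $\nabla V$ on $\mathcal K$,
\[
V(y)\le V(x)-\tau\big(\lambda R^2/4-C\epsilon-Cc_1-o(1)\big)\le V(x)-c\tau
\]
when $c_1$, $\epsilon$ and $\tau$ are small. This proves statement~1. It also shows that every orbit of $\psi$ starting in $W$ enters $B_0$ within $C/\tau$ steps.

On $B_0$, we have $\|D\psi\|\le1-c\tau$, and $|\psi(m)-m|\le\tau\epsilon$. So $\psi$ is a contraction of $B_0$, with a fixed point within $C\epsilon$ of $m$. Since $\|D\psi\|\le1+C\tau$ on $W$, statement~2 follows. Finally, $\|D^2\psi\|\le C\tau$, and the chain rule gives
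\[
\|D^2\psi^N(x)\|\le C\tau\sum_{i<N}\|D\psi^{N-i-1}(\psi^{i+1}x)\|\,\|D\psi^i(x)\|^2\le C\tau\sum_{i\ge0}e^{-ci\tau}\le C.\qedhere
\]
\end{proof}

\section{Terminal behavior of the process}

The following lemma is deterministic. Its proof rests on the fact that an expansion squares the discrepancy between rows. This is related to the contraction of projective distances in \citet{birkhoff}, and to the local quadratic convergence in \citet{vd00}. Here only a subset of the rows is controlled, and the matrix need not be close to a fixed point.

\begin{lem}\label{lem:end}
Let $\mathcal I_0\subset\mathcal I\subset\{1,\dots,n\}$, with $\mathcal I$ nonempty. Suppose that $\M_T(i,j)\approx_e\M_T(i',j)$ for all $i,i'\in\mathcal I$ and all $j$, where $e\to0$ as $n\to\infty$. Suppose also that $\M_T(i,j)$ is negligible for $i\in\mathcal I$ and $j\notin\mathcal I_0$. Then, for large $n$, the rows of $\M_t$ indexed by $\mathcal I$ converge as $t\to\infty$ to the uniform distribution on one and the same nonempty subset of $\mathcal I_0$.
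\end{lem}

\begin{proof}
Every probability vector satisfies $\sum_j\pi_j^r\ge n^{1-r}$. Consequently $\Gamma$ is Lipschitz for the $\ell^1$ norm $|\cdot|_1$, with constant $C_n=2rn^{r-1}$.

\emph{Escaping mass.} Let $\varepsilon_t=\max_{i\in\mathcal I}\sum_{j\notin\mathcal I_0}\M_t(i,j)$. An expansion at most doubles this quantity, so $\varepsilon_{t+1}\le n^{r-1}(2\varepsilon_t)^r$. Since $\varepsilon_T$ is negligible, $\varepsilon_{t+1}\le\varepsilon_t/2$ for all $t\ge T$.

\emph{Merging of the rows.} Because rows sum to one,
\begin{equation}\label{eq:id}
\M_t^2(i,j)-\M_t^2(i',j)=\sum_k\big(\M_t(i,k)-\M_t(i',k)\big)\big(\M_t(k,j)-\M_t(i',j)\big).
\end{equation}
Suppose that $\M_t(i,j)\approx_{e_t,\theta_t}\M_t(i',j)$ for all $i,i'\in\mathcal I$ and all $j$, with $e_t\le1/10$ and $\varepsilon_T\le\theta_t\le1$. Then $|\M_t(i,j)-\M_t(i',j)|\le2e_t\M_t(i',j)+\theta_t$. The indices $k\notin\mathcal I$ contribute at most $2\varepsilon_t$ to \eqref{eq:id}. Hence
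\begin{align*}
|\M_t^2(i,j)-\M_t^2(i',j)|&\le4e_t^2\,\M_t(i',j)+Cn\theta_t,\\
\M_t^2(i',j)\ge\sum_{k\in\mathcal I}\M_t(i',k)\M_t(k,j)&\ge\tfrac12\M_t(i',j)-\theta_t.
\end{align*}
So $\M_t^2(i,j)\approx_{8e_t^2,\,Cn\theta_t}\M_t^2(i',j)$. Apply \eqref{eq:power} and divide by the row sums of the $r$th powers, which are at least $n^{1-r}$. The hypothesis then holds at step $t+1$, with
\[
e_{t+1}=16re_t^2,\qquad\theta_{t+1}=Cn^{r+1}\theta_t.
\]
At $T'=T+\lceil\log_2n\rceil$, we have $e_{T'}\le2^{-n}$, and $\theta_{T'}$ is still negligible.

Let $\alpha_t$ be the largest $\ell^1$ distance between two rows of $\M_t$ indexed by $\mathcal I$. We have just shown that $\alpha_{T'}$ is negligible. Summing the absolute values in \eqref{eq:id} over $j$ gives $\alpha_{t+1}\le C_n(\alpha_t^2+4\varepsilon_t)$. By induction, $C_n\alpha_t\le1/2$ and $\alpha_{t+1}\le\alpha_t/2+4C_n\varepsilon_t$ for all $t\ge T'$. Thus $\sum_t(\alpha_t+\varepsilon_t)<\infty$.

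\emph{Convergence.} Now keep $n$ fixed, and let $\pi_t$ be the row of $\M_t$ with a given index in $\mathcal I$. Then $|\pi_t\M_t-\pi_t|_1\le\alpha_t+2\varepsilon_t$, so $\sum_t|\pi_{t+1}-\Gamma\pi_t|_1<\infty$. Since $\sum_j\pi_j^r\le(\max\pi)^{r-1}$, every probability vector satisfies $\max\Gamma\pi\ge\max\pi$, with equality only if $\pi$ is uniform on its support.

The bounded sequence $\max\pi_t$ is therefore nondecreasing up to summable errors, and it converges. Every limit point $\pi$ of $(\pi_t)$ then satisfies $\max\Gamma\pi=\max\pi$, so it is uniform on its support. There are finitely many such vectors, and they are fixed by $\Gamma$. It follows that $|\pi_{t+1}-\pi_t|_1\to0$, and hence that $\pi_t$ converges to one of them. The limit is supported in $\mathcal I_0$ because $\varepsilon_t\to0$, and it is the same for all rows in $\mathcal I$ because $\alpha_t\to0$.
\end{proof}

\end{document}
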